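# Giant Jordan Blocks in Nearest Stable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical experiments suggest that the stable matrix nearest to a given matrix is usually highly defective. We prove this for $n\times n$ complex Gaussian inputs. With high probability, $O(\log n)$ Jordan blocks fill all but $o(n)$ of the dimensions of the nearest weakly Hurwitz stable matrix. For Schur stability we determine the size of the largest block up to a constant factor: if the input is scaled to have limiting spectral radius $s\in[2,n]$, this size is of order $n\log s/\log n$. In particular, entries of unit variance produce a Jordan block of size proportional to $n$. We also show that, for every closed stability region and almost every input, the nearest stable matrix is nonderogatory.

## 1. Introduction

Let $\Omega\subseteq\mathbb C$ be nonempty and closed, and let $\mathcal E_\Omega\subseteq\mathbb C^{n\times n}$ be the closed set of matrices whose eigenvalues all lie in $\Omega$. The nearest $\Omega$-stable matrix problem asks for a matrix $X\in\mathcal E_\Omega$ that minimizes the Frobenius distance from a given $A$. The main cases are the closed left half-plane (weak Hurwitz stability) and the closed unit disc (weak Schur stability). What does the solution look like? A generic matrix has simple eigenvalues, but should we expect the same of its projection?

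Earlier work suggests that we should not.

- Noferini and Poloni (2021) observed that computed minimizers often have eigenvalues of high multiplicity. They also found an open set of real $2\times2$ inputs with a defective projection. Their survey (Noferini and Poloni 2026, Section 4) extends this example to a complex neighbourhood and reports numerical evidence that defective minimizers are very likely. It proposes large Jordan blocks as an explanation for the success of algorithms that work with Schur factors.
- Burke, Lewis and Overton (2001a, 2001b) studied the minimization of the spectral abscissa over an affine family. They gave an example with a single optimal Jordan block. They also showed that, under nondegeneracy conditions, active eigenvalues are nonderogatory and keep their multiplicities under small perturbations.
- Blondel, Gürbüzbalaban, Megretski and Overton (2012) found optimal polynomials with very few distinct roots for root optimization under one affine constraint.

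To our knowledge, it has not been proved that the probability of a defective nearest stable matrix even stays bounded away from zero as $n$ grows. Theorem 1.1 shows that it tends to one, and that the Jordan blocks are almost as large as the matrix.

Let $G$ be an $n\times n$ *Ginibre matrix*, that is, a random complex matrix with density proportional to $\exp(-n\|G\|_F^2)$. Its eigenvalues asymptotically fill the unit disc. Recall that a matrix is *nonderogatory* if it has one Jordan block for each distinct eigenvalue.

**Theorem 1.1.** *For every $a>0$ there exist $C$ and $n_0$ such that, for $n\ge n_0$ and $2\le s\le n$, each of the following holds with probability at least $1-n^{-a}$.*

1. *The weakly Hurwitz stable matrix nearest to $G$ is unique and nonderogatory, and some collection of at most $C\log n$ of its Jordan blocks has total size at least $n-n^{6/7}$.*
2. *The weakly Schur stable matrix nearest to $sG$ is unique and nonderogatory, and some collection of at most $C\log n/\log s$ of its Jordan blocks has total size at least $n-n^{6/7}$. The size $n_1$ of its largest block satisfies*
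$$\frac1{2C}\,\frac{n\log s}{\log n}\le n_1\le 40\,\frac{n\log s}{\log n}.$$

Item 1 is invariant under positive scaling of $G$, and gives a block of size at least $n/(2C\log n)$. In item 2, entries of unit variance correspond to $s=\sqrt n$, and then a bounded number of blocks fill almost the whole matrix. Both statements concern the exact Jordan form of the global minimizer, and not merely tight clusters of eigenvalues.

The proof rests on the following results.

- For almost every input, $X$ is nonderogatory (Theorem 2.2). Hence $(A-X)^*$ is a function of $X$. In the Hurwitz case, optimality forces this function to be real at every eigenvalue.
- Second order optimality makes the function nearly holomorphic wherever $\sigma_{\min}(zI-X)$ is tiny (Proposition 3.3). For a Ginibre input, this happens throughout the disc $|z|\le0.99$ (Proposition 4.2).
- A bounded holomorphic function that is real at many points of a line is nearly symmetric under reflection. Such symmetry is unlikely (Proposition 5.1), so most eigenvalues must coincide with many others.

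Section 2 collects optimality conditions, and Section 3 constructs the function just described. Section 4 contains the random matrix estimates. Section 5 bounds the probability of symmetry, and Section 6 completes the proof. We list some open questions in Section 7.

### 1.1. Notation and setting

We write $\langle Y,Z\rangle=\Re\operatorname{tr}(Y^*Z)$ and $[Y,Z]=YZ-ZY$. Throughout, $X$ is a matrix in $\mathcal E_\Omega$ nearest to $A$, and
$$M=(A-X)^*,\qquad \sigma(z)=\sigma_{\min}(zI-X).$$
After rescaling the Schur problem by $1/s$, the input is $G$ in both items of Theorem 1.1, and there are two cases.

- **Case H:** $\Omega=\{\Re z\le0\}$. Here we set $\rho=1/2$.
- **Case S:** $\Omega=\{|z|\le\rho\}$, with $\rho=1/s\in[1/n,1/2]$.

We set $\kappa=\log n/\log(1/\rho)$, so that $\rho^\kappa=1/n$ and $1\le\kappa\le\log_2n$. The letters $c,C$ denote positive constants that may change from line to line and depend at most on $a$. From Section 4 onwards, $n$ exceeds a threshold that depends only on $a$.

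## 2. Optimality conditions

Expanding $\|A-Y\|_F^2\ge\|A-X\|_F^2$ gives
$$2\Re\operatorname{tr}\big(M(Y-X)\big)\le\|Y-X\|_F^2\qquad\text{for all }Y\in\mathcal E_\Omega. \tag{2.1}$$
If $\tilde X$ is nearest to $\tilde A$, adding two instances of (2.1) gives the usual monotonicity property
$$\langle\tilde A-A,\tilde X-X\rangle\ge0. \tag{2.2}$$

### 2.1. First and second order conditions

The commutation relation below is well known in the variational analysis of spectral functions (Burke and Overton 2001). The inequality in item 1 is the source of the analytic structure in Section 3.

**Lemma 2.1.** *We have $MX=XM$. Suppose moreover that $X$ is nonderogatory, so that $M=q(X)$ for a polynomial $q$. Then:*

1. *$\|[M,[M,Z]]\|_F\le2\|M\|_2\,\|[X,Z]\|_F$ for every $Z$;*
2. *$q(\lambda)=0$ at every eigenvalue $\lambda$ in the interior of $\Omega$. At an eigenvalue on the boundary, $q(\lambda)\in\mathbb R$ in Case H and $\lambda q(\lambda)\in\mathbb R$ in Case S.*

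*Proof.* Apply (2.1), with $t\in\mathbb C$ small, to
$$Y=e^{tZ}Xe^{-tZ}=X+t[Z,X]+\tfrac{t^2}2[Z,[Z,X]]+O(t^3).$$
The first order term gives $\operatorname{tr}(M[Z,X])=0$ for all $Z$, that is, $MX=XM$. Since the phase of $t$ is free, the second order term gives
$$|B(Z,Z)|\le\|[X,Z]\|_F^2,\qquad B(Z,W):=\operatorname{tr}([M,Z][X,W]).$$
The operators $[M,\cdot]$ and $[X,\cdot]$ commute and are skew for the trace form, so $B$ is symmetric. Polarizing, and then optimizing over the rescaling $(Z,W)\mapsto(tZ,W/t)$, we obtain
$$|B(Z,W)|\le\|[X,Z]\|_F\|[X,W]\|_F.$$

1. Since $[X^l,W]=[X,\sum_{i<l}X^iWX^{l-1-i}]$, every commutator $[M,W]$ has the form $[X,W_1]$. Therefore
$$|\operatorname{tr}([M,[M,Z]]W)|=|\operatorname{tr}([M,Z][M,W])|\le\|[X,Z]\|_F\|[M,W]\|_F.$$
Now maximize over $\|W\|_F=1$.

2. Let $Q$ be the spectral projector of $\lambda$, so that $\operatorname{tr}(MQ)=q(\lambda)\operatorname{rank}Q$. Taking $Y=X+tQ$ in (2.1) gives $\Re(tq(\lambda))\le O(|t|^2)$ whenever $\lambda+t\in\Omega$. Let $t\to0$ in every direction if $\lambda$ is interior, and in both directions along $\partial\Omega$ otherwise. ∎

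### 2.2. Nearest matrices are generically nonderogatory

**Theorem 2.2.** *Let $\Omega$ be any nonempty closed set. For almost every $A\in\mathbb C^{n\times n}$, the nearest matrix in $\mathcal E_\Omega$ is unique and nonderogatory, and its eigenvalues in the interior of $\Omega$ are simple.*

*Proof.* The function $f(A)=\max_{Y\in\mathcal E_\Omega}\big(\langle A,Y\rangle-\frac12\|Y\|_F^2\big)$ is convex, and every nearest matrix is a subgradient of $f$. By Alexandrov's theorem (Rockafellar and Wets 1998, Chapter 13), for almost every $A$ there is a real linear operator $D$ such that
$$f(A+H)=f(A)+\langle X,H\rangle+\tfrac12\langle H,DH\rangle+o(\|H\|_F^2),$$
and every subgradient at $A+H$ equals $X+DH+o(\|H\|_F)$. In particular, $X$ is unique. We only consider such inputs.

Call an eigenvalue *exceptional* if it has geometric multiplicity at least two, or if it is interior and not simple. Fix an open disc $\mathcal B$ with rational centre and radius, and integers $g,\mu$. Let $S$ be the set of inputs for which $X$ has exactly one distinct eigenvalue $\lambda$ in $\overline{\mathcal B}$, and this eigenvalue lies in $\mathcal B$, is exceptional, and has geometric multiplicity $g$ and algebraic multiplicity $\mu$. There are countably many such sets, so it suffices to show that $S$ is null. Otherwise, choose a point $A\in S$ at which $S$ has outer Lebesgue density one.

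Write $X=VJV^{-1}$ in Jordan form. If $g\ge2$, place two blocks of $\lambda$ consecutively, let $i$ be the last index of the first block, and let $l=i+1$. If $g=1$, let $i$ and $l$ be the last and the first index of the block of $\lambda$. Set
$$u^*=e_i^TV^{-1},\qquad v=Ve_l,\qquad N=Ve_ie_l^TV^{-1},\qquad H=uv^*.$$
Then $u,v$ are left and right eigenvectors, $u^*v=0$, and $\langle H,N\rangle=1$.

For small real $t$ we have $X+tN\in\mathcal E_\Omega$. Indeed, the spectrum is unchanged if $g\ge2$, and only an interior eigenvalue is perturbed if $g=1$. Hence $\langle A-X,N\rangle=0$ by (2.1). Testing the maximum that defines $f(A+tH)$ with $Y=X+tN/\|N\|_F^2$ now gives
$$\langle H,DH\rangle\ge\|N\|_F^{-2}>0.$$

On the other hand, by density there are $A_k=A+t_kH+o(t_k)$ in $S$, with $t_k\downarrow0$. Their nearest matrices are $X_k=X+t_kDH+o(t_k)$. The eigenvalue of $X_k$ in $\mathcal B$ is
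$$\lambda_k=\frac1{2\pi \mathrm i\mu}\oint_{\partial\mathcal B}z\operatorname{tr}(zI-X_k)^{-1}dz=\lambda+O(t_k).$$
Both $X_k-\lambda_kI$ and $X-\lambda I$ lie on the manifold of matrices of rank $n-g$, and $H$ is normal to this manifold at $X-\lambda I$. Thus $\langle H,X_k-X-(\lambda_k-\lambda)I\rangle=O(t_k^2)$. Since $u^*v=0$, this implies $\langle H,DH\rangle=0$, a contradiction. ∎

## 3. The symbol of the optimal perturbation

In this section we assume that $X$ is nonderogatory and that $\|M\|_2\le2$. The polynomial $q$ in Lemma 2.1 may be enormous away from the spectrum, so we replace it with a bounded function.

The polynomial matrix $P(z)=\operatorname{adj}(zI-X)$ never vanishes, because $X$ is nonderogatory. We define the *symbol*
$$\phi(z)=\frac{\operatorname{tr}(P(z)^*MP(z))}{\|P(z)\|_F^2}.$$
It is smooth on $\mathbb C$, and $|\phi|\le2$. At an eigenvalue we have $XP(\lambda)=\lambda P(\lambda)$, so $MP(\lambda)=q(\lambda)P(\lambda)$ and $\phi(\lambda)=q(\lambda)$. The construction is an approximate, finite dimensional analogue of the description of commutants by holomorphic symbols in Cowen and Douglas (1978).

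### 3.1. Approximate joint eigenvectors

**Lemma 3.1.** *For every $z\in\mathbb C$,*
$$\|(M-\phi(z)I)P(z)\|_F\le2n^{1/4}\sigma(z)^{1/2}\|P(z)\|_F.$$

*Proof.* We may assume that $z$ is not an eigenvalue, and replace $P(z)$ by its multiple $R=(zI-X)^{-1}$. Since $[X,RWR]=RW-WR$, Lemma 2.1 with $Z=RWR$ gives
$$\|M^2R\,W\,R-2\,MR\,W\,MR+R\,W\,M^2R\|_F\le4\|RW-WR\|_F.$$
Square this inequality and sum over the $n^2$ matrix units $W$. We obtain
$$\|M^2R\otimes R-2\,MR\otimes MR+R\otimes M^2R\|_F\le4\|R\otimes I-I\otimes R\|_F\le8\sqrt n\,\|R\|_F.$$
Let $\Pi$ be the orthogonal projection of $\mathbb C^{n\times n}$ onto the complement of $\mathbb CR$. Applying $\Pi\otimes\Pi$ removes the first and third terms on the left. Hence
$$\|\Pi(MR)\|_F^2\le4\sqrt n\,\|R\|_F\le4\sqrt n\,\sigma(z)\|R\|_F^2.$$
Finally, $\Pi(MR)=(M-\phi(z)I)R$. ∎

The next lemma will let us compare the symbols of two nearby problems. Set $\varepsilon(z)=2n\,\sigma(z)^{1/2}$.

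**Lemma 3.2.** *Suppose that $\varepsilon(z)\le\delta\le1$.*

1. *There is a unit vector $v$ with $\|(X-zI)v\|_2\le\delta$ and $\|(M-\phi(z)I)v\|_2\le\delta$.*
2. *If a unit vector $y$ and $\mu\in\mathbb C$ satisfy $\|(X-zI)y\|_2\le\delta$ and $\|(M-\mu I)y\|_2\le\delta$, then $|\mu-\phi(z)|\le6\sqrt\delta$.*

*Proof.* Write $\sigma=\sigma(z)\le\delta$ and $\phi=\phi(z)$. Choose unit vectors with $(zI-X)v=\sigma u$ and $u^*(zI-X)=\sigma v^*$. If $\sigma>0$, then $v=\sigma Ru$, $u^*=\sigma v^*R$ and $\|R\|_F\le\sqrt n/\sigma$. Lemma 3.1 shows that $(M-\phi I)v$ and $u^*(M-\phi I)$ have norm at most $\varepsilon(z)$. If $\sigma=0$, both vanish. This proves item 1.

For item 2, let $Z=yu^*$. Then $\|[X,Z]\|_F\le2\delta$, and $[M,Z]=(\mu-\phi)Z+E$ with $\|E\|_F\le2\delta$. Consequently,
$$(\mu-\phi)^2Z=[M,[M,Z]]-(\mu-\phi)E-[M,E].$$
Since $|\mu-\phi|\le5$, Lemma 2.1 gives $|\mu-\phi|^2\le8\delta+10\delta+8\delta$. ∎

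### 3.2. Holomorphic approximation

Distinct eigenvalues can be arbitrarily close to each other. To tell a cluster from a Jordan block, we need a holomorphic approximation of $\phi$ that is *exact* at selected eigenvalues.

Fix an integer $1\le m\le n$. Let $\tau(z)$ be the $m$-th smallest of the distances from $z$ to the eigenvalues of $X$, counted with multiplicity. The function $\tau$ is 1-Lipschitz, and it vanishes precisely at the eigenvalues of multiplicity at least $m$. We call distinct eigenvalues $\lambda_1,\dots,\lambda_k$ *separated* if
$$|\lambda_i-\lambda_l|\ge\max\{\tau(\lambda_i),\tau(\lambda_l)\}\qquad(i\ne l).$$

The next proof uses the classical method of correcting a smooth function by solving a $\bar\partial$ equation.

**Proposition 3.3.** *Let $\mathbb D_r=\{|z|<r\}$ with $r\le1$, and let $\lambda_1,\dots,\lambda_k\in\mathbb D_r$ be separated eigenvalues. Suppose that $\sigma^{1/2}\le\delta\,(\tau/6)^{k-1}$ on $\mathbb D_r$. Then there is a holomorphic function $h$ on $\mathbb D_r$ such that*
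$$h(\lambda_i)=q(\lambda_i)\quad(1\le i\le k),\qquad |h-\phi|\le13n^3\delta\ \text{ on }\mathbb D_r.$$

*Proof.* Differentiating the definition of $\phi$ gives
$$\bar\partial\phi=\frac{\operatorname{tr}\big((P')^*(M-\phi I)P\big)}{\|P\|_F^2}.$$
Let $\chi=\|\Pi P'\|_F/\|P\|_F$, where $\Pi$ projects onto the complement of $\mathbb CP$. As $(M-\phi I)P$ lies in that complement, Lemma 3.1 yields
$$|\bar\partial\phi|\le2n^{1/4}\sigma^{1/2}\chi. \tag{3.1}$$

When $z$ moves along a straight line at unit speed, the point $P/\|P\|_F$ moves on the real unit sphere with speed at least $\chi$. It meets almost every hyperplane through the origin at most $n-1$ times, since $\deg P=n-1$. By the spherical Crofton formula, the length of its path is $\pi$ times the mean number of such intersections. So the integral of $\chi$ along any line is at most $\pi n$. In polar coordinates, with $d^2\zeta$ denoting area, this gives
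$$\int_{\mathbb C}\frac{\chi(\zeta)}{|\zeta-z|}\,d^2\zeta\le\pi^2n\qquad\text{for every }z. \tag{3.2}$$

Put $w(z)=\prod_i(z-\lambda_i)$ and
$$e(z)=\frac1\pi\int_{\mathbb D_r}\bar\partial\phi(\zeta)\,\frac{w(z)}{w(\zeta)(z-\zeta)}\,d^2\zeta.$$
As a function of $z$, the kernel is $1/(z-\zeta)$ minus its Lagrange interpolant at $\lambda_1,\dots,\lambda_k$. Thus $e$ is the Cauchy transform of $\bar\partial\phi$ minus the Lagrange interpolant of that transform. It follows that $e(\lambda_i)=0$ and that $\bar\partial e=\bar\partial\phi$ on $\mathbb D_r$. So $h=\phi-e$ is holomorphic and takes the required values.

To bound $e$, let $\lambda_i$ be a node nearest to $\zeta$. For $l\ne i$,
$$\tau(\zeta)\le\tau(\lambda_l)+|\zeta-\lambda_l|\le|\lambda_i-\lambda_l|+|\zeta-\lambda_l|\le3|\zeta-\lambda_l|.$$
Using also $|z-\lambda_l|\le2$ and $|z-\lambda_i|\le|z-\zeta|+|\zeta-\lambda_i|$, we get, for almost every $\zeta$,
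$$\left|\frac{w(z)}{w(\zeta)(z-\zeta)}\right|\le\left(\frac6{\tau(\zeta)}\right)^{k-1}\left(\frac1{|\zeta-z|}+\sum_{l=1}^k\frac1{|\zeta-\lambda_l|}\right).$$
Together with (3.1) and (3.2), this gives $|e|\le2\pi(k+1)n^{5/4}\delta\le13n^3\delta$. ∎

## 4. Typical inputs

From now on we are in Case H or Case S, and we fix
$$r=0.99,\qquad m=\lceil n^{5/6}\rceil.$$

### 4.1. Properties of Ginibre matrices

We use four published results.

- **Concentration** (Ledoux 2001). If a real function $F$ is $K$-Lipschitz in the Frobenius norm, then $\mathbb P(|F(G)-\mathbb EF(G)|>t)\le2e^{-nt^2/K^2}$.
- **Tubes** (Klartag 2018, Corollary 1.2). Let $f:\mathbb C^N\to\mathbb C^k$ be holomorphic, with $k\le N$ and $f(0)=0$. For every $t>0$, the Gaussian measure of the $t$-neighbourhood of $f^{-1}(0)$ is at least that of the $t$-neighbourhood of a linear subspace of complex codimension $k$.
- **Powers** (Haagerup and Thorbjørnsen 2005, Corollary 3). For fixed $p$, almost surely $\|G^p\|_2\to((p+1)^{p+1}/p^p)^{1/2}$.
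- **Moduli** (Kostlan 1992). The numbers $n|\lambda|^2$, with $\lambda$ an eigenvalue of $G$, are distributed as an unordered collection of independent Gamma variables of shapes $1,\dots,n$.

Define $L(B)=\frac12\log\det(B^*B+n^{-1/2}I)$. The vector of singular values is a 1-Lipschitz function of the matrix (Mirsky 1960), so $L$ is $\frac12n^{3/4}$-Lipschitz. We call $A$ *typical* if it satisfies the conclusion of Theorem 2.2 and the following conditions.

- **(T1)** $\|A\|_2\le3$, and $A$ is within Frobenius distance $2$ of a nilpotent matrix.
- **(T2)** $|\operatorname{tr}A^l|\le5^l\sqrt n$ for all $l\ge1$.
- **(T3)** $\sigma_{\min}(zI-A)\ge c_0$ for $|z|\ge1.01$.
- **(T4)** For $|z|\le1$, at most $9n^{4/5}$ singular values of $zI-A$ are smaller than $2n^{-1/5}$.
- **(T5)** For $|z|\le1$, $L(zI-A)\ge\frac n2(|z|^2-1)-n^{3/4}$.

**Lemma 4.1.** *For a suitable absolute constant $c_0>0$, the matrix $G$ is typical with probability at least $1-e^{-\sqrt n}$.*

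*Proof.* (T1) The norm bound follows from $\|G\|_2\to2$ and concentration. Nilpotent matrices form the zero set of $A\mapsto(\operatorname{tr}A,\dots,\operatorname{tr}A^n)$. By Klartag's theorem, their distance from $G$ exceeds $2$ with probability at most $\mathbb P(\|Ge_1\|_2>2)\le2e^{-n}$.

(T2) Let $\hat G$ be the projection of $G$ onto the convex set $\{\|A\|_2\le3\}$. The function $\operatorname{tr}\hat G^l$ is $l3^{l-1}\sqrt n$-Lipschitz. It has mean zero, because the law of $G$ is invariant under multiplication by a phase. By concentration, its modulus exceeds $5^l\sqrt n$ with probability at most $4e^{-nl}$. Sum over $l$, and note that $\hat G=G$ under (T1).

(T3) Fix $p$ with $\sqrt{e(p+1)}<1.01^p/2$. With probability tending to one, $\|G^p\|_2\le1.01^p/2$ and $\|G\|_2\le3$. Then
$$(zI-G)^{-1}=(I-z^{-p}G^p)^{-1}\sum_{l=0}^{p-1}z^{-l-1}G^l$$
is bounded by an absolute constant for $|z|\ge1.01$. Now apply concentration to the 1-Lipschitz function $\inf_{|z|\ge1.01}\sigma_{\min}(zI-G)$.

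(T4) We use the negative second moment argument of Tao and Vu (2010). Fix $z$, let $i=\lceil4n^{4/5}\rceil$, and obtain $B$ by deleting $i$ columns of $zI-G$. Then $\sum_l\sigma_l(B)^{-2}=\sum_ld_l^{-2}$, where $d_l$ is the distance from the $l$-th column to the span of the others.

Conditionally on the other columns, $d_l$ is the norm of a shifted Gaussian vector in $\mathbb C^{i+1}$. A shift increases the norm stochastically, so $\mathbb Ed_l^{-2}\le n/i$. The $i$ smallest singular values of $B$ are at most $\varsigma:=\sigma_{n-2i+1}(zI-G)$. Hence $\mathbb E\varsigma^{-2}\le n^2/i^2$, and Jensen's inequality gives $\mathbb E\varsigma\ge4n^{-1/5}$. By concentration, $\varsigma\ge3n^{-1/5}$ with probability at least $1-2e^{-n^{3/5}}$. A union bound over a $1/n$-net of the unit disc gives (T4).

(T5) By phase invariance, $\mathbb E\log|\det(zI-G)|=\mathbb E\sum_\lambda\log\max\{|z|,|\lambda|\}$. The logarithm of a Gamma variable of shape $k$ has mean at least $\log k-1/k$. Kostlan's theorem therefore gives, for $|z|\le1$,
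$$\mathbb EL(zI-G)\ge\frac n2\int_0^1\log\max\{|z|^2,t\}\,dt-O(\log n)=\frac n2(|z|^2-1)-O(\log n).$$
Concentration with $t=\frac12n^{3/4}$ and the same net complete the proof. ∎

### 4.2. Pseudospectra of the nearest matrix

Let $\Gamma$ be the boundary of $\{|z|\le6,\ \Re z\le1.05\}$ in Case H, and the circle $|z|=1.05$ in Case S. For a typical input, the resolvent of $X$ is huge on $\mathbb D_r$ but bounded on $\Gamma$.

**Proposition 4.2.** *Let $A$ be typical. Then $\|M\|_F\le2$ and $\|X\|_2\le5$. Moreover:*

1. *$|\operatorname{tr}X^l|\le7^l\sqrt n$ for all $l\ge1$, and at most $476\sqrt n$ eigenvalues of $X$, counted with multiplicity, have modulus greater than $\rho$;*
2. *for $|z|\le r$ we have $\tau(z)\le6$ and $\sigma(z)\le e^{-cn^{1/5}}(\tau(z)/6)^{cn^{1/30}}$;*
3. *$\|(zI-X)^{-1}\|_2\le C$ for $z\in\Gamma$.*

*Proof.* Nilpotent matrices are feasible, so the two norm bounds follow from (T1).

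**1.** By (T2), $|\operatorname{tr}X^l|\le5^l\sqrt n+2l\,5^{l-1}\sqrt n\le7^l\sqrt n$. The second claim is trivial in Case S. In Case H, the eigenvalues satisfy $\sum|\Re\lambda|=|\Re\operatorname{tr}X|\le7\sqrt n$, and the claim follows from
$$\sum|\lambda|^2=2\sum(\Re\lambda)^2-\Re\operatorname{tr}X^2\le119\sqrt n. \tag{4.1}$$

**2.** The bound $\tau(z)\le6$ is clear, and we may assume that $z$ is not an eigenvalue. Let $\ell(z)=\log|\det(zI-X)|$. We claim that, uniformly for $|z|\le r$,
$$\ell(z)/n\le\log\max\{|z|,0.55\}+o(1).$$
In Case H, (4.1) and the inequality of means give $\ell(z)/n\le\log(|z|+11n^{-1/4})$. In Case S, for $|z|\ge0.55$, the logarithmic series gives
$$\big|\ell(z)/n-\log|z|\big|\le\sum_{l\ge1}0.55^{-l}\min\{7^ln^{-1/2},2^{-l}\}=o(1),$$
and the maximum principle covers $|z|<0.55$. This proves the claim.

The function $\frac12(x^2-1)-\log\max\{x,0.55\}$ is positive on $[0,r]$. Thus $\ell(z)\le\frac n2(|z|^2-1)-cn$. The definition of $\tau$ also gives $\ell(z)\le n\log6+m\log(\tau(z)/6)$. We take a convex combination of these two bounds, with a small constant weight on the second, and obtain
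$$\ell(z)\le\frac n2(|z|^2-1)-c\Big(n+m\log\frac6{\tau(z)}\Big). \tag{4.2}$$

By (T5), $L(zI-X)\ge\frac n2(|z|^2-1)-2n^{3/4}$. At most $4n^{2/5}$ singular values move by more than $n^{-1/5}$ when $zI-A$ is replaced by $zI-X$. So by (T4), at most $10n^{4/5}$ singular values of $zI-X$ are smaller than $n^{-1/5}$. Therefore
$$L(zI-X)-\ell(z)=\frac12\sum_i\log\Big(1+\frac{n^{-1/2}}{\sigma_i(zI-X)^2}\Big)\le\frac12n^{9/10}+5n^{4/5}\log\big(1+\sigma(z)^{-2}\big).$$
Comparing with (4.2), we find $\log(1+\sigma(z)^{-2})\ge c\big(n^{1/5}+n^{1/30}\log(6/\tau(z))\big)$, which implies item 2.

**3.** The bound is clear for $|z|\ge6$. The rest of $\Gamma$ lies in a fixed compact subset of the domain
$$U=\{|z|>1.01,\ \Re z>0\}\ \text{ in Case H},\qquad U=\{|z|>1.01\}\ \text{ in Case S}.$$
On $U$, write $zI-X=(zI-A)(I+K(z))$. By (T3), $\|K(z)\|_F\le2/c_0$. Since $X$ has no eigenvalues in $U$, the function
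$$\nu=\log|\det(I+K)|-\Re\operatorname{tr}K$$
is harmonic there. Applying $\log x\le(x^2-1)/2$ to all singular values of $I+K$ except the smallest gives Carleman's inequality
$$\nu\le\log\sigma_{\min}(I+K)+\tfrac12(1+\|K\|_F^2). \tag{4.3}$$
In particular, $\nu\le C$ on $U$. At $z=7$ we have $\|K\|_F\le1/2$, and hence $|\nu(7)|\le1/4$. Harnack's inequality for $C-\nu$ now bounds $\nu$ from below on our compact set. By (4.3), $\sigma_{\min}(I+K)\ge c$ there, and (T3) completes the proof. ∎

## 5. The symbol is rarely symmetric

We choose two real points $z_0,z_1$ that are mirror images in $\partial\Omega$, a weight $\omega$, and an entire function $\beta$.

| | $z_0$ | $z_1$ | $\omega$ | $\beta(z)$ |
|---|---|---|---|---|
| Case H | $0.94$ | $-z_0$ | $1$ | $e^{z-1.05}$ |
| Case S | $1.05\,\rho^{1/6}$ | $\rho^2/z_0$ | $z_1/z_0$ | $z/1.05$ |

In both cases, $|z_1|\le z_0\le0.94$ and $0<\omega\le1$. Moreover, $|\beta|\le1$ on $\Gamma$, $|\beta|\le\rho$ on $\Omega$, and $\beta(z_0)\ge\rho^{1/6}$. For a typical $A$, we measure the asymmetry of the symbol by
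$$\Phi(A)=\Re\big(\phi(z_0)-\omega\,\phi(z_1)\big).$$

**Proposition 5.1.** *Let $a$ be a positive integer and $b=12(a+7)$. Then*
$$\mathbb P\big(G\text{ is typical and }|\Phi(G)|\le n^{-b}\big)\le Cn^{-a-1}.$$

To prove this, we push the input in a direction in which the feasible set is extremely thin. The nearest matrix can hardly move, so the push is absorbed by $M$ and changes $\Phi$. Pushes of different lengths then give many disjoint copies of the set of inputs with small $\Phi$.

*Proof.* Let $j=\lceil b\kappa\rceil$, so that $j=O(\log n)$ and $n^{-b-1}\le\rho^j\le n^{-b}$. Put $\Psi=\beta^j$ and $\psi=\Psi'$. We have $\psi(z_0)\ge\rho^{j/6}$. The ratio $\omega\psi(z_1)/\psi(z_0)$ equals $e^{-1.88j}$ in Case H and $\omega^j$ in Case S, and is at most $1/2$ in both. Hence
$$\psi(z_0)-\omega\,\psi(z_1)\ge\tfrac12\rho^{j/6}. \tag{5.1}$$

*Step 1: matrix functions.* Let $A,\tilde A$ be typical, mark the objects associated with $\tilde A$ by tildes, and put $E=\tilde X-X$. The contour $\Gamma$ encloses both spectra. It also encloses $z_0$ and $z_1$, at distance at least $0.1$. On $\Gamma$ we have $|\Psi|\le1$ and $|\psi|\le j$, and the resolvents $R,\tilde R$ of $X,\tilde X$ are bounded. Since $Cj\le n$, Cauchy's formula and the resolvent identities give, for $z\in\{z_0,z_1\}$ and every vector $v$,
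$$\|\psi(X)\|_2\le n,\qquad\|\psi(\tilde X)-\psi(X)\|_F\le n\|E\|_F,\qquad\|(\psi(X)-\psi(z)I)v\|_2\le n\|(X-zI)v\|_2. \tag{5.2}$$
Similarly, integrating $\tilde R=R+RER+RERE\tilde R$ against $\Psi$ gives
$$|\operatorname{tr}\Psi(\tilde X)-\operatorname{tr}\Psi(X)-\operatorname{tr}(\psi(X)E)|\le n\|E\|_F^2.$$
As $|\Psi|\le\rho^j$ on $\Omega$, we conclude that
$$|\operatorname{tr}(\psi(X)E)|\le2n\rho^j+n\|E\|_F^2. \tag{5.3}$$
The same bound holds with $\psi(\tilde X)$ in place of $\psi(X)$.

*Step 2: maps that lose little measure.* Let $\theta=n^{-2}$. For $0\le\xi\le n^{-5}$ and typical $A$, define
$$T_\xi(A)=(1-\theta)A+\theta X+\xi\,\psi(X)^*.$$
By (2.2), the matrix $Y=(1-\theta)(\tilde A-A)+\theta E$ satisfies
$$\langle Y,E\rangle\ge\theta\|E\|_F^2,\qquad\|Y\|_F\ge\max\{\theta\|E\|_F,\ (1-\theta)\|\tilde A-A\|_F\}. \tag{5.4}$$
Together with (5.2), this gives
$$\|T_\xi(\tilde A)-T_\xi(A)\|_F\ge\|Y\|_F-n^{-4}\|E\|_F\ge(1-\theta)^2\|\tilde A-A\|_F.$$
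Thus $T_\xi$ is injective, and its inverse is $(1-\theta)^{-2}$-Lipschitz. The real dimension is $2n^2$, so $T_\xi$ multiplies the volume of any Borel set of typical inputs by at least $(1-\theta)^{4n^2}\ge e^{-5}$.

Moreover, $\|T_\xi(A)-A\|_F\le3n^{-2}$ and $\|A\|_F\le3\sqrt n$. Hence the Ginibre density at $T_\xi(A)$ is at least half its value at $A$.

The nearest matrix depends continuously on the input wherever it is unique. So $T_\xi$ and $\Phi$ are continuous on the measurable set of typical inputs. Let $S$ be any compact set of typical inputs on which $|\Phi|\le n^{-b}$. We have shown that
$$\mathbb P(G\in T_\xi(S))\ge\tfrac12e^{-5}\,\mathbb P(G\in S). \tag{5.5}$$

*Step 3: disjointness.* Let $\xi$ range over the $n^{a+1}$ values $ln^{-a-6}$, with $1\le l\le n^{a+1}$. We claim that the sets $T_\xi(S)$ are pairwise disjoint. Suppose instead that $T_\xi(A)=T_{\tilde\xi}(\tilde A)$, with $A,\tilde A\in S$ and $\xi\ne\tilde\xi$. Then
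$$Y=E+(1-\theta)(\tilde M-M)^*=\xi\,\psi(X)^*-\tilde\xi\,\psi(\tilde X)^*. \tag{5.6}$$
Take the inner product with $E$. By (5.3) and (5.4),
$$n^{-2}\|E\|_F^2\le2n^{-5}\big(2n\rho^j+n\|E\|_F^2\big),$$
and so $\|E\|_F\le\rho^{j/2}$. Substituting back into (5.6) and using (5.2), we get
$$\|\tilde M-M-t\psi(X)\|_F\le2\rho^{j/2},\qquad t=\frac{\xi-\tilde\xi}{1-\theta},\qquad n^{-a-6}\le|t|\le2n^{-5}.$$

Fix $z\in\{z_0,z_1\}$. By Proposition 4.2, both $\varepsilon(z)$ and $\tilde\varepsilon(z)$ are at most $\rho^{j/2}$. Item 1 of Lemma 3.2 provides a unit vector $v$ such that $(\tilde X-zI)v$ and $(\tilde M-\tilde\phi(z)I)v$ have norm at most $\rho^{j/2}$. With $\mu=\tilde\phi(z)-t\psi(z)$, the last bound in (5.2) then gives
$$\|(X-zI)v\|_2\le2\rho^{j/2},\qquad\|(M-\mu I)v\|_2\le4\rho^{j/2}.$$
Item 2 of Lemma 3.2 yields $|\tilde\phi(z)-\phi(z)-t\psi(z)|\le12\rho^{j/4}$. Using (5.1) and $\rho^{j/12}\le n^{-a-7}$, we obtain
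$$|\Phi(\tilde A)-\Phi(A)|\ge\rho^{j/6}\big(\tfrac12n^{-a-6}-24n^{-a-7}\big)>2n^{-b}.$$
This contradicts $A,\tilde A\in S$, and proves the claim.

Summing (5.5) over $\xi$ gives $\mathbb P(G\in S)\le2e^5n^{-a-1}$. The statement follows by inner regularity. ∎

## 6. Counting Jordan blocks

### 6.1. Many separated eigenvalues force symmetry

**Lemma 6.1.** *Let $b$ be as in Proposition 5.1. There is a positive integer $k\le C\kappa$ with the following property. If $A$ is typical and $X$ has $2k$ separated eigenvalues of modulus at most $\rho$, then $|\Phi(A)|\le n^{-b}$.*

*Proof.* Let $k=O(\log n)$, to be chosen below. Among the $2k$ eigenvalues, select $\lambda_1,\dots,\lambda_k$ that are either all interior or all on $\partial\Omega$. By item 2 of Proposition 4.2, Proposition 3.3 applies with $\delta=e^{-cn^{1/5}}$. We obtain a holomorphic function $h$ on $\mathbb D_r$ with
$$h(\lambda_i)=q(\lambda_i),\qquad|h-\phi|\le n^{-b}/4,\qquad|h|\le3.$$
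We show that, for an absolute constant $c_1>0$,
$$|\Re(h(z_0)-\omega h(z_1))|\le6n\,\rho^{c_1k}. \tag{6.1}$$
The lemma then follows by taking $k=\lceil(b+2)\kappa/c_1\rceil$.

Consider a Blaschke factor of $\mathbb D_r$ whose zero has modulus at most $\rho$. For $|z|\le z_0$, its modulus is at most $(x+y)/(1+xy)$, with $x=z_0/r$ and $y=\rho/r$. This number is bounded both by an absolute constant smaller than one and by $3\rho^{1/6}$. It is therefore at most $\rho^{c_1}$, if $c_1$ is small enough. We now apply item 2 of Lemma 2.1.

*Interior eigenvalues.* Here $h$ has $k$ zeros. Dividing by their Blaschke product gives $|h(z_0)|,|h(z_1)|\le3\rho^{c_1k}$.

*Boundary eigenvalues, Case H.* The function $F(z)=h(z)-\overline{h(-\bar z)}$ is holomorphic on $\mathbb D_r$, is bounded by $6$, and vanishes at each $\lambda_i$. So $|F(z_0)|\le6\rho^{c_1k}$. Since $\Re F(z_0)=\Re(h(z_0)-h(z_1))$, (6.1) holds.

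*Boundary eigenvalues, Case S.* With $z^\sharp=\rho^2/\bar z$, the function
$$F(z)=zh(z)-\overline{z^\sharp h(z^\sharp)}$$
is holomorphic on the annulus $\rho^2/r<|z|<r$, is bounded by $6$, and vanishes at each $\lambda_i$. If $g$ denotes the Green function of the annulus, the maximum principle gives
$$|F(z_0)|\le6\exp\Big(-\sum_ig(z_0,\lambda_i)\Big).$$
The circular mean of $g(\cdot,\lambda_i)$ is piecewise linear in $\log|z|$ and vanishes at both ends. Its slope drops by one at the midpoint $\log\rho$. On the circle $|z|=z_0$, this mean therefore equals $\frac12\log(r/z_0)$, which is at least $\frac1{25}\log(1/\rho)$.

The function $g(\cdot,\lambda_i)$ is positive and harmonic on the ring $z_0/1.05<|z|<1.05z_0$, whose shape does not depend on $\rho$. By Harnack's inequality, $g(z_0,\lambda_i)\ge c_1\log(1/\rho)$, after decreasing $c_1$ if necessary. Finally, $\Re F(z_0)=z_0\Re(h(z_0)-\omega h(z_1))$ and $z_0\ge1/n$, which gives (6.1). ∎

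### 6.2. Proof of Theorem 1.1

We may assume that $a$ is an integer. By Lemma 4.1 and Proposition 5.1, with probability at least $1-n^{-a}$ the matrix $G$ is typical and $|\Phi(G)|>n^{-b}$. We work on this event. In particular, $X$ is unique and nonderogatory.

*Large blocks.* Among the eigenvalues of modulus at most $\rho$, select one, say $\lambda$, with the largest value of $\tau$. Discard $\lambda$ and every eigenvalue at distance less than $\tau(\lambda)$ from it. Repeat with the remaining ones until none is left. The selected eigenvalues are separated, so by Lemma 6.1 there are fewer than $2k$ steps.

A step with $\tau(\lambda)>0$ discards fewer than $m$ eigenvalues, counted with multiplicity. A step with $\tau(\lambda)=0$ discards only the eigenvalue $\lambda$, which corresponds to one Jordan block. By item 1 of Proposition 4.2, the blocks found in steps of the second kind have total size at least
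$$n-476\sqrt n-2km\ge n-n^{6/7}.$$
There are at most $2k\le C\kappa$ of them. This proves item 1, and all of item 2 except the upper bound on $n_1$.

*The upper bound in Case S.* Since $n_1\ge2$, Theorem 2.2 shows that the eigenvalue $\lambda_\star$ of a largest block has modulus $\rho$. For a positive integer $J$, the Fejér kernel
$$1+2\Re\sum_{l=1}^{J-1}(1-l/J)\,w^l$$
is nonnegative for $|w|\le1$ and equals $J$ at $w=1$. Sum it over $w=\lambda/\lambda_\star$, where $\lambda$ runs through the eigenvalues of $X$. By item 1 of Proposition 4.2,
$$n_1J\le n+2\sqrt n\sum_{l=1}^{J-1}(7s)^l\le n+4\sqrt n\,s^{4(J-1)}.$$
For $J=1+\lfloor\kappa/8\rfloor$, the right-hand side is at most $5n$. Hence $n_1\le40n/\kappa$. ∎

**Remark 6.2.** The proof for Case H applies unchanged to $\Omega=\mathrm i\mathbb R$. Since $\mathrm iG$ and $G$ have the same law, item 1 of Theorem 1.1 also holds for the complex matrix with real spectrum that is nearest to $G$.

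**Remark 6.3.** The stability obtained by projection is very fragile. In Case H, combine item 2 of Proposition 4.2 with $(rI-X)^{-1}=\int_0^\infty e^{-rt}e^{tX}dt$. For a typical input this gives
$$\sup_{t\ge0}\|e^{t(X-0.9I)}\|_2\ge e^{cn^{1/5}}.$$
So the transient growth is superpolynomial in $n$, even after the spectrum has been shifted by $0.9$ into the stable region.

## 7. Conclusions

For complex Gaussian inputs, the nearest stable matrix consists almost entirely of a few Jordan blocks. This confirms the phenomenon reported by Noferini and Poloni and, for Schur stability, identifies the order of the largest block. It also supports their argument for working with Schur factors: an algorithm that needs simple eigenvalues at the solution relies on an assumption that fails, with high probability, at the global minimizer.

Several questions remain open.

- For Hurwitz stability, our lower bound on the largest block is within a factor $O(\log n)$ of the trivial upper bound. We do not know whether the logarithm can be removed.
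- We do not describe the remaining $n^{6/7}$ dimensions, or the Schur problem with $1<s<2$.
- The argument does not cover real matrices, because Lemma 2.1 uses complex variations.
- It does not cover the merely local minimizers that an algorithm may return, because (2.2) requires global optimality.

## References

V. D. Blondel, M. Gürbüzbalaban, A. Megretski and M. L. Overton (2012), Explicit solutions for root optimization of a polynomial family with one affine constraint, *IEEE Trans. Automat. Control* **57**, 3078–3089.

J. V. Burke, A. S. Lewis and M. L. Overton (2001a), Optimizing matrix stability, *Proc. Amer. Math. Soc.* **129**, 1635–1642.

J. V. Burke, A. S. Lewis and M. L. Overton (2001b), Optimal stability and eigenvalue multiplicity, *Found. Comput. Math.* **1**, 205–225.

J. V. Burke and M. L. Overton (2001), Variational analysis of non-Lipschitz spectral functions, *Math. Program.* **90**, 317–351.

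M. J. Cowen and R. G. Douglas (1978), Complex geometry and operator theory, *Acta Math.* **141**, 187–261.

U. Haagerup and S. Thorbjørnsen (2005), A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group, *Ann. of Math.* **162**, 711–775.

B. Klartag (2018), Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, *J. Geom. Anal.* **28**, 2008–2027.

E. Kostlan (1992), On the spectra of Gaussian matrices, *Linear Algebra Appl.* **162–164**, 385–388.

M. Ledoux (2001), *The Concentration of Measure Phenomenon*, American Mathematical Society.

L. Mirsky (1960), Symmetric gauge functions and unitarily invariant norms, *Quart. J. Math.* **11**, 50–59.

V. Noferini and F. Poloni (2021), Nearest $\Omega$-stable matrix via Riemannian optimization, *Numer. Math.* **148**, 817–851.

V. Noferini and F. Poloni (2026), Matrix nearness problems revisited, arXiv:2610.40313.

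R. T. Rockafellar and R. J.-B. Wets (1998), *Variational Analysis*, Springer.

T. Tao and V. Vu (2010), Random matrices: universality of ESDs and the circular law, with an appendix by M. Krishnapur, *Ann. Probab.* **38**, 2023–2065.
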